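\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,natbib,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\begin{document}
\title{Rank-Based Pseudo-Angles Are Contiguous to a Random Sample\\ from the Spectral Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many methods for multivariate extremes treat the pseudo-angles of the largest observations as a random sample from the spectral measure. Ranking makes these angles dependent, and its effect has so far been analyzed one statistic at a time. We analyze their joint law. In any dimension, under smoothness and bias conditions, and with each rank randomized by less than one unit, the pseudo-angles are contiguous to an independent sample from the spectral measure. Every statement that holds with probability tending to one for independent angles thus remains true with unknown margins. This covers convergence rates, optimality of cross-validation and posterior contraction. On any set of vanishing spectral mass, the two samples agree asymptotically in total variation. As an application, we obtain the limit distribution and the exact first-order error of the Euclidean likelihood estimator of the spectral density, computed from ordinary ranks.
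\end{abstract}

\section{Introduction}
Dependence between extremes is described by the spectral measure, the limit distribution of the angle of a standardized random vector whose radius is large. Inference commonly consists in standardizing the margins, keeping the observations with a large radius, and applying to their pseudo-angles a method designed for independent data. Examples are parametric likelihoods \citep{CT}, Bayesian mixtures \citep{BD,SN}, density ratio models \citep{dCD}, and the Euclidean likelihood estimator of \citet{source} with its cross-validated Beta-kernel version. \citet[\S 2]{source} accept the pretence of independence as a way of constructing estimators. They warn against using it in proofs, because the threshold is finite and because estimated margins make the pseudo-angles dependent.

Theory that accounts for the ranks concerns mainly the empirical spectral measure and its smooth transforms. In dimension two, \citet{EHP} and \citet{ES} prove asymptotic normality, and \citet{LS} give an asymptotic expansion. In general dimension, \citet{JW} prove consistency, and \citet{CJLSS} bound the deviations over certain classes of regular sets. Such results do not determine the behavior of a selected bandwidth or of a nonparametric posterior, which depend on the fine structure of the sample. The posterior consistency theory of \citet{PR} concerns max-stable models, whose margins are parametric.

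In this paper we show that the pretence can be used in proofs. The law of the whole sample of pseudo-angles is contiguous to that of an independent sample from the spectral measure. No part of the simplex and no observation is trimmed, and the bias may be as large as the standard error. On small sets of angles the two laws merge in total variation. We know of no earlier result of either kind, even in dimension two.

The closest results come from other fields. \citet{HNW} prove contiguity for permutation mixtures, whose coordinates are independent given a uniform permutation. \citet{DHT} compare the sum of two independent uniform permutations with an independent sequence, by revealing the terms one at a time and adding up chi-squared distances. We borrow this last idea. In our problem, however, the ranks are not uniformly distributed, they spread over an unbounded number of scales, and the exceedances use up all the extreme ranks. Our main new tool is an identity for the conditional intensity of the next pseudo-angle (Lemma~\ref{lem:exchange}).

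Section~\ref{sec:back} fixes notation, and Section~\ref{sec:rand} introduces the randomization and the conditions. The main results are in Section~\ref{sec:theory}. Section~\ref{sec:beta} applies them to the estimator of \citet{source}, and Section~\ref{sec:disc} states their limitations. Proofs are in Appendices~\ref{app:proofs} and~\ref{app:beta}.

\section{Background}\label{sec:back}
Let $X_1,\ldots,X_n$ be independent copies of a random vector $X$ in $\mathbb{R}^d$, $d\ge2$, with continuous margins $F_1,\ldots,F_d$. Put $U_{ij}=1-F_j(X_{ij})$, and let $U$ be distributed as $U_i=(U_{i1},\ldots,U_{id})$. For $u\in(0,\infty)^d$ write
\[
 s(u)=\Bigl(\sum_{j=1}^d 1/u_j\Bigr)^{-1},\qquad w(u)=\bigl(s(u)/u_j\bigr)_{j\le d},\qquad \omega(u)=\bigl(\log(u_j/u_d)\bigr)_{j<d}.
\]
On the unit Pareto scale, $1/s(U)$ is the pseudo-radius and $w(U)$ is the pseudo-angle. The spectral measure $H$ is the weak limit of the law of $w(U)$ given $1/s(U)>t$, as $t\to\infty$. It obeys the moment constraints $\int w_j\dd H(w)=1/d$.

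We identify the open unit simplex $\Sx$ with $\mathbb{R}^{d-1}$ through $\omega_j=\log(w_d/w_j)$. We suppose that $H(\Sx)=1$ and that $H$ has a density $g$ in the coordinates $\omega$. The limit model for the density of $U$ near the origin is then
\begin{equation}\label{eq:lambda}
 \lambda(u)=\frac{d\,s(u)\,g(\omega(u))}{u_1\cdots u_d}.
\end{equation}
In the coordinates $(s,\omega)$, the measure $\lambda(u)\dd u$ is $d$ times the product of Lebesgue measure and $H$. The function $\lambda$ is homogeneous of degree $1-d$. By the moment constraints, its one-dimensional margins are Lebesgue measure.

Let $N_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\ldots,X_{nj}$, counted from the top. For a deterministic threshold $t=t_n$, put $\kappa=(n+1)/t$. Replacing $U_i$ by $N_i/(n+1)$ gives the ordinary pseudo-angles
\[
 \hat W_i^{\circ}=w(N_i),\qquad i\in K^\circ=\{i: s(N_i)<\kappa\}.
\]

\section{Randomized Pseudo-Angles}\label{sec:rand}
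Ordinary pseudo-angles are rational, so their law is singular with respect to that of a sample from $H$. We remove this obstacle by the usual randomization of a discrete distribution function; see \citet{Ru}. Let $V_1,\ldots,V_n$ be uniform on $(0,1)^d$, independent of each other and of the data, and set
\[
 \hat W_i=w(N_i-V_i),\qquad K=\{i:s(N_i-V_i)<\kappa\},\qquad k=|K|.
\]
Theorem~\ref{thm:ordinary} shows that this changes the sample very little. We impose three conditions.

\begin{condition}[Smoothness]\label{c1}
The density $g$ is positive and continuously differentiable. There is a function $B\ge g+\|\nabla g\|$ whose envelope $B^*(\omega)=\sup\{B(\omega'):\|\omega'-\omega\|_\infty<3\}$ satisfies $\int (B^*)^2/g<\infty$.
\end{condition}

\begin{condition}[Second order]\label{c2}
On some cube $(0,u_0]^d$, the law of $U$ has a density $c$ with
\[
 |c(u)/\lambda(u)-1|\le A(\min_j u_j)\,B(\omega(u))/g(\omega(u)),
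\]
where $A$ is nondecreasing and $A(0+)=0$.
\end{condition}

\begin{condition}[Threshold]\label{c3}
We have $t\to\infty$ and $\kappa\to\infty$ and, for all $C,\varepsilon>0$,
\[
 \sqrt\kappa\,A(C/t)=O(1),\qquad \kappa\,H\{\min w\le C/t\}\to0,\qquad n\Pr[\min U\le C/t,\ \max U>\varepsilon]\to0 .
\]
\end{condition}

Condition~\ref{c1} is an envelope form of finite Fisher information. It holds whenever $\nabla\log g$ is bounded, as for logistic models and finite Dirichlet mixtures. It also holds for H\"usler--Reiss models, where $w_d\,g$ is proportional to a normal density. The spectral density in the coordinates $w$ may thus vanish or explode at the boundary.

As an example of all three conditions, take the $d$-variate logistic extreme value distribution with parameter $\alpha\in(0,1)$. Differentiation gives $c(u)=\lambda(u)\{1+O(\max u)\}$. Its bivariate margins give $H\{\min w\le x\}=O(x^{1/\alpha-1})$ and $\Pr[\min U\le x,\max U>\varepsilon]=O(x^{1/\alpha})$. Since $\max u\le\min u/\min w$, we may take $A(x)=x^\gamma$ and $B$ proportional to $g\,(\min w)^{-\gamma}$, for any $\gamma\in(0,1]$ with $2\gamma<1/\alpha-1$. Condition~\ref{c3} then holds if $\kappa\to\infty$ and $\kappa=O(t^{2\gamma})$. This allows $\kappa=O(n^{b})$ for any $b\le2/3$ with $b<1-\alpha$.

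\section{Large-Sample Theory}\label{sec:theory}
Let $\xi_n=\sum_{i\in K}\delta_{\hat W_i}$. Let $\zeta_n$ be a Poisson process with mean measure $d\kappa H$, that is, an independent sample from $H$ whose size is Poisson with mean $d\kappa$. Conditions~\ref{c1}--\ref{c3} are in force throughout.

\begin{theorem}[Contiguity]\label{thm:main}
There are $C<\infty$ and $\epsilon_n\to0$ such that, for every $n$ and every bounded measurable functional $\psi\ge0$,
\begin{equation}\label{eq:main}
 \E\,\psi(\xi_n)\le\log\E\,e^{\psi(\zeta_n)}+C+\epsilon_n\|\psi\|_\infty .
\end{equation}
In particular, for every measurable set $\mathcal E$ of point configurations,
\begin{equation}\label{eq:modulus}
 \Pr[\xi_n\in\mathcal E]\le\frac{C+\log2}{\log(1/\Pr[\zeta_n\in\mathcal E])}+\epsilon_n ,
\end{equation}
so that $\Pr[\zeta_n\in\mathcal E_n]\to0$ implies $\Pr[\xi_n\in\mathcal E_n]\to0$.
\end{theorem}

Without its last term, \eqref{eq:main} would be the variational form of the bound $C$ on the Kullback--Leibler divergence between the two samples. The bound does not grow with the number of angles. A first consequence is that $k=d\kappa+O_P(\sqrt\kappa)$. The main one is the following.

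\begin{corollary}[Transfer principle]\label{cor:transfer}
Let $W_1,W_2,\ldots$ be independent with law $H$, and let $T_l:\Sx^l\to\mathbb{R}$ be arbitrary measurable functions. If $T_l(W_1,\ldots,W_l)=o_P(1)$ as $l\to\infty$, then $T_k((\hat W_i)_{i\in K})=o_P(1)$ as $n\to\infty$. The same holds with $O_P(1)$ in place of $o_P(1)$.
\end{corollary}

No continuity or stability is asked of $T_l$. Three choices illustrate the scope of the result.
\begin{itemize}
\item Let $T_l$ be a loss divided by a rate. Any estimator, adaptive or not and in any metric, then keeps the rate in probability that it has for independent angles.
\item Let $T_l$ be the posterior mass outside a shrinking ball. The posterior computed from the false likelihood, which treats the $\hat W_i$ as independent, then contracts at the rate it has for independent angles. For Beta mixtures such rates are given by \citet{Ro}.
\item Let $T_l+1$ be the error at a selected bandwidth divided by the error at the best bandwidth. A selector that is asymptotically optimal for samples from $H$, in the sense of \citet{St}, then remains so.
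\end{itemize}

Contiguity does not preserve limit distributions. For statistics that use a small part of the simplex, the next theorem does. Write $\xi|_S$ for the restriction of $\xi$ to $S$.

\begin{theorem}[Local equivalence]\label{thm:local}
If $S_n\subset\Sx$ are Borel sets with $H(S_n)\to0$, then the total variation distance between the laws of $\xi_n|_{S_n}$ and $\zeta_n|_{S_n}$ tends to zero.
\end{theorem}

The sets may shrink arbitrarily slowly, need no regularity, and may approach the boundary. The condition $H(S_n)\to0$ cannot be dropped. Indeed, let $d=2$ and suppose that the assumptions of \citet[Theorem~3.1]{ES} hold too. By that theorem, $(|K^\circ|-2\kappa)/\sqrt\kappa$ is asymptotically normal with variance $\int\{\1(s(u)<1)-f_{1,2}(u_1)-f_{2,2}(u_2)\}^2\lambda(u)\dd u$, where $f_{j,p}(x)=2\int w_j^p\,\1(xw_j\le1)\dd H(w)$. This variance is at most $2-2\sum_j\int_0^\infty f_{j,2}(f_{j,1}-f_{j,2})$, which is less than the Poisson value $2$. By the next theorem, $k$ has the same limit law as $|K^\circ|$. The warning of \citet{source} about standard errors at the rate $\sqrt k$ therefore stands.

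\begin{theorem}[Ordinary ranks]\label{thm:ordinary}
We have $K^\circ\subset K$, $|K\setminus K^\circ|=O_P(1)$, and
\[
 \sum_{i\in K^\circ}\|\omega(N_i)-\omega(N_i-V_i)\|=O_P(\log\kappa).
\]
\end{theorem}

The idea behind Theorem~\ref{thm:main} is as follows. Near the diagonal, we split off from the law of $U$ a part that is uniform on certain boxes, in the manner of \citet{Nu}. We call the corresponding observations the reservoir, and we reveal the pseudo-angles gradually. An unrevealed observation affects the revealed ranks only through its separate coordinates, as in the broken sample problem of \citet{BH}. The coordinates of the next observation can therefore be exchanged with those of unrevealed reservoir points. This gives an explicit expression for the intensity of the next angle. The observations with smallest rank near $a$ contribute an error of order $\sqrt a$ to it, and these errors add up geometrically over the scales. The reservoir itself is revealed last, from the most extreme scale outwards.

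\section{Spectral Density Estimation}\label{sec:beta}
Let $d=2$, identify $w$ with $w_1\in(0,1)$, and let $h$ be the density of $H$ in this coordinate. Let $\beta_v$ be the Beta density with parameters $v\nu$ and $(1-v)\nu$. The estimator of \citet{source}, computed from ordinary ranks, is
\[
 \tilde h=\sum_{i\in K^\circ}\hat p_i\,\beta_{\hat W_i^\circ},\qquad
 \hat p_i=\frac1{|K^\circ|}\bigl\{1-(\bar w-1/2)S^{-2}(\hat W_i^\circ-\bar w)\bigr\},
\]
where $\bar w$ and $S^2$ are the mean and variance of the $\hat W_i^\circ$. Its properties were studied there only numerically. Put $h_\nu=\int\beta_v\dd H(v)$ and $\varsigma^2(w)=h(w)/\{2\sqrt{\pi w(1-w)}\}$.

\begin{corollary}\label{cor:beta}
With probability tending to one, all the weights $\hat p_i$ are positive. Let $\nu=\nu_n\to\infty$ be deterministic with $\nu^{3/2}(\log\kappa)^2=o(\kappa)$. Then, for every $w\in(0,1)$,
\[
 \sqrt k\,\nu^{-1/4}\{\tilde h(w)-h_\nu(w)\}\rightsquigarrow N(0,\varsigma^2(w)),
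\]
and, for every nondegenerate compact interval $I\subset(0,1)$,
\[
 \int_I(\tilde h-h)^2=\{1+o_P(1)\}\Bigl\{\int_I(h_\nu-h)^2+\frac{\sqrt\nu}{k}\int_I\varsigma^2\Bigr\}.
\]
\end{corollary}

To first order, then, neither the ranks nor the moment constraint affect the error of this estimator.

\section{Discussion}\label{sec:disc}
Under our conditions, treating the pseudo-angles as independent gives correct rates, correct limits in probability and correct local limit laws. Some limitations remain. Theorem~\ref{thm:main} cannot hold if $H$ charges the boundary of the simplex, since pseudo-angles never lie there. The threshold is deterministic, and the transfer principle concerns probabilities rather than moments. Finally, we prove only the direction of contiguity that is needed to transfer results. We leave open the converse direction and the limit of the likelihood ratio.

\appendix
\section{Proofs}\label{app:proofs}
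The symbol $\lesssim$ hides constants that may depend on the law of $U$, on $A$ and $B$, and on the threshold sequence. They do not depend on $n$, nor on the cut-off $m$, the box $\sigma$ or the time $\tau$ introduced below. Statements are for $n$ large enough, given $m$. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm.

We use logarithmic coordinates $y_j=\log z_j$ on $(0,\infty)^d$. The points with angle $\omega$ form the line $y_j=y_d+\omega_j$, $j<d$. We write $\int_\omega$ for the integral with respect to $y_d$ over the part of this line where $s(z)<\kappa$, and
\[
 (\pi F)(\omega)=\int_\omega F(z)\,z_1\cdots z_d .
\]
Thus $\pi F$ is the angular density of the measure $F(z)\1\{s(z)<\kappa\}\dd z$. In particular, $\pi\lambda=d\kappa g$.

\subsection{Two general lemmas}
The first lemma is a continuous-time form of the method of \citet{DHT}. It is close to one half of the variational formula for Poisson functionals \citep{BDM}. It does not require $p$ to be adapted.

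\begin{lemma}\label{lem:entropy}
Let $\eta$ be a random set of points $(T,\omega)\in(0,2]\times\Sx$ with distinct times and finite mean size. Let $\eta_\tau$ be the configuration of its angles with $T<\tau$. Let $q\ge0$ be a deterministic integrable function on $(0,2]\times\Sx$, and let $\zeta$ be a Poisson process with intensity $\int_0^2q(\tau,\cdot)\dd\tau$. Suppose that a random function $p\ge0$ satisfies, for all bounded measurable $\varphi$,
\begin{equation}\label{eq:intensity}
 \Bigl|\E\sum_{(T,\omega)\in\eta}\varphi(T,\omega,\eta_T)-\E\iint\varphi(\tau,\omega,\eta_\tau)\,p(\tau,\omega)\dd\omega\dd\tau\Bigr|\le\varepsilon\|\varphi\|_\infty .
\end{equation}
If $\psi\ge0$ is bounded and depends only on the points in $S\subset\Sx$, then, with $0/0=0$,
\[
 \E\,\psi(\eta_\infty)\le\log\E\,e^{\psi(\zeta)}+\E\int_0^2\!\!\int_S\frac{(p-q)^2}{q}+\varepsilon\|\psi\|_\infty .
\]
\end{lemma}

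\begin{proof}
Let $\zeta^\tau$ be Poisson with intensity $\int_\tau^2q$. Put $v_\tau(\mu)=\log\E\exp\psi(\mu+\zeta^\tau)$ and $\varphi(\tau,\omega,\mu)=v_\tau(\mu+\delta_\omega)-v_\tau(\mu)$. Then $|\varphi|\le\|\psi\|_\infty$, and $\varphi=0$ for $\omega\notin S$. The map $\tau\mapsto v_\tau(\mu)$ is absolutely continuous with derivative $-\int q\,(e^\varphi-1)\dd\omega$. Following $v_\tau(\eta_\tau)$ along a path gives
\[
 \psi(\eta_\infty)-\log\E\,e^{\psi(\zeta)}=\sum_{(T,\omega)\in\eta}\varphi(T,\omega,\eta_T)-\iint q\,\{e^{\varphi(\tau,\omega,\eta_\tau)}-1\}.
\]
Take expectations, apply \eqref{eq:intensity}, and use $p\varphi-q(e^\varphi-1)\le p\log(p/q)-p+q\le(p-q)^2/q$.
\end{proof}

Call a random function $G$ on an interval an \emph{$(a,\gamma)$-noise} if $\E\,G(y)^4\le\gamma$ for all $y$, and if the product of its values at four points has mean zero whenever one point is farther than $2/a$ from the other three. The next lemma assumes no independence between the functions. Its first step is the autocorrelation identity familiar from \citet{Go}.

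\begin{lemma}\label{lem:noise}
Let $G_1,\ldots,G_d$ be random functions supported on fixed intervals of length $\log4$. Suppose that $G_j$ is an $(a,\gamma_j)$-noise for $j=1,2$, and that $|G_j|\lesssim1$ for $j\ge3$. Then $J(\omega)=\int_\omega\prod_jG_j(y_j)$ satisfies $\E\int J^2\lesssim\sqrt{\gamma_1\gamma_2}/a$.
\end{lemma}

\begin{proof}
The intervals form a cube. Take a subcube of side $\beta$ inside $\{s<\kappa\}$, restrict each $G_j$ to the corresponding side, and let $J'$ be the resulting integral. With $\Xi_j(v)=\int G_j(y)G_j(y+v)\dd y$, Fubini's theorem gives
\[
 \int (J')^2=\int\prod_j\Xi_j(v)\dd v\lesssim\beta^{d-2}\Bigl(\int\Xi_1^2\int\Xi_2^2\Bigr)^{1/2}.
\]
For $j=1,2$, the mean of $G_j(y)G_j(y+v)G_j(y')G_j(y'+v)$ is at most $\gamma_j$. It vanishes outside a set of triples $(y,y',v)$ of volume $\lesssim\beta^2/a$. Hence $\E\int\Xi_j^2\lesssim\gamma_j\beta^2/a$, and $\E\int(J')^2\lesssim\sqrt{\gamma_1\gamma_2}\,\beta^d/a$.

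Now partition the part of the cube where $s<\kappa$, up to a null set, into maximal dyadic subcubes. The function $\log s$ is $1$-Lipschitz in $y$ for the maximum norm, and it increases at unit speed along each line of constant angle. By maximality, the proper subcubes of side $\beta$ lie in $\{|\log s-\log\kappa|\le2\beta\}$. So there are $\lesssim\beta^{1-d}$ of them, and each line meets $\lesssim1$ of them. Their total contribution $J_\beta$ thus satisfies $\E\int J_\beta^2\lesssim\sqrt{\gamma_1\gamma_2}\,\beta/a$. Sum over the dyadic values of $\beta$ by Minkowski's inequality.
\end{proof}

\subsection{The reservoir and the order of revelation}
\paragraph{Levels.} Fix an integer $M$ with $(d-1)2^{-M}\le0.01$. For $\ell\in\mathbb Z$ and $\sigma\in\mathbb Z^d$, put
\[
 a_\ell=1.05\cdot2^\ell\kappa,\qquad I_\ell=(a_\ell,2a_\ell],\qquad Q_\sigma=\prod_jI_{\sigma_j},\qquad Q_\sigma^+=\prod_j\bigl[\tfrac23a_{\sigma_j},\tfrac83a_{\sigma_j}\bigr].
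\]
Let $O_\sigma$ be the set of angles of $Q_\sigma^+$. These sets are translates of one set, whose diameter in the maximum norm is $2\log4<3$. For each $\ell$, the sets $O_\sigma$ with $\min\sigma=\ell$ have bounded overlap.

\paragraph{Poissonization.} By Condition~\ref{c3} there is $\varepsilon_n\to0$ with $n\varepsilon_n/\kappa\to\infty$ and
\begin{equation}\label{eq:far}
 \kappa\,H\{\min w\le\kappa/(n\varepsilon_n)\}\to0,\qquad n\Pr[\min U\le a_M/n,\ \max U>\varepsilon_n]\to0.
\end{equation}
We replace the points $x=nU_i$ by a Poisson process $\Pi$ with the same mean measure. In both models, with probability tending to one, points with $\min x>a_M$ have all ranks above $d\kappa+1$ and are not exceedances, while the other points have $\max x\le n\varepsilon_n$. Then $\xi_n$ is determined by the points in $\{\min x\le n\varepsilon_n\}$ and their marks $V$. On this set the two models are within total variation distance $d\varepsilon_n$, because the binomial law with parameters $(n,p)$ is within $p$ of the Poisson law with mean $np$ \citep[Chapter~1]{BHJ}. So we may work with $\Pi$.

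On $(0,nu_0]^d$, the intensity of $\Pi$ is $\lambda_n(x)=n^{1-d}c(x/n)$. The set $\cM_j$ of its $j$th coordinates is a unit-rate Poisson process on $(0,n)$. Write $\cM=(\cM_1,\ldots,\cM_d)$ and $\Gamma_j(v)=|\cM_j\cap(0,v]|$. The \emph{cell} of $x\in\prod_j\cM_j$ is $\prod_j(\Gamma_j(x_j)-1,\Gamma_j(x_j)]$. The randomized rank vector $z$ of a point is uniform on its cell. Doob's inequality on dyadic intervals gives, for $a_\ell\ge1$,
\begin{equation}\label{eq:Delta}
 \|\Delta_\ell\|_4\lesssim a_\ell^{-1/2},\qquad\text{where}\quad\Delta_\ell=\max_j\sup_{a_\ell\le v\le n}\frac{|\Gamma_j(v)-v|+1}{v}.
\end{equation}
If $x_j\ge a_\ell$, then $|z_j/x_j-1|\le\Delta_\ell$.

\paragraph{The reservoir.} Fix $m\ge6$. Define $\ell_0<0$ and $\ell_1>M$ by $a_{\ell_0}\in[m,2m)$ and $a_{\ell_1}\in[n\varepsilon_n,2n\varepsilon_n)$. Put $\ell^+=M$ if $0\le\ell<M$, and $\ell^+=\ell+1$ otherwise. Let $[\ell]=(\ell,\ldots,\ell)$, and let $[\ell,j]$ be the index with $j$th entry $\ell$ and all other entries $\ell^+$. The boxes with indices $[\ell,j]$ and $[\ell^+]$, for $\ell_0\le\ell<\ell_1$, are called \emph{special}.

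The angles of the special boxes lie in a fixed compact set, so $\lambda_n\ge\lambda/2$ on them by Condition~\ref{c2}. Let $r$ be zero outside the special boxes and constant on each special box $Q_\sigma$, with integral $\rho\,a_{\min\sigma}$ there. By homogeneity, a small constant $\rho\in(0,1)$ ensures that $r\le\lambda/2$. Split $\Pi$ into a Poisson process of intensity $r$, the \emph{reservoir}, and an independent remainder. Points of the remainder are \emph{top} points if $\min x\le a_{\ell_0}$, and \emph{regular} points otherwise.

\paragraph{Times.} Let $\Sigma=\{\sigma:\ell_0\le\min\sigma<M,\ \max\sigma<\ell_1\}$ and $D=\{w:\max w\le8\min w\}$. Using an independent uniform mark for each point, we give it a time $T$ as follows.
\begin{enumerate}
\item For a top point, $\Pr[T\ge\tau]=(1-\tau)^2$ on $(0,1)$.
\item For a regular point in $Q_\sigma$, $\sigma\in\Sigma$, the time is uniform on $(0,2)$ if $\min\sigma\ge0$ and $\omega(z)\in D$. Otherwise it is uniform on $(0,1)$.
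\item For a reservoir point in box $[\ell]$ with $\ell\le0$, put $i=1-2\ell$. For one in box $[\ell,j]$ with $\ell<0$, put $i=-2\ell$. The time lies in $(1+\frac1{i+1},1+\frac1i)$, where it has survival function $\Theta(\tau)=\{i(i+1)(1+1/i-\tau)\}^4$ and density $4i(i+1)\Theta^{3/4}$.
\item All other points have $T=\infty$.
\end{enumerate}
The reservoir is thus revealed after time $1$, in the order $\ldots,[-2],[-2,\cdot],[-1],[-1,\cdot],[0]$.

A point is \emph{recorded} if $T<\infty$ and $s(z)<\kappa$, and if moreover $z\in[1/m',m']^d$ when it is a top point. Let $\eta$ consist of the pairs $(T,\omega(z))$ of the recorded points. For a suitable $m'=m'(m)$,
\begin{equation}\label{eq:all}
 \limsup_n\Pr[\eta_\infty\ne\xi_n]\le1/m .
\end{equation}
To see this, note first that regular points with $T=\infty$ were dealt with after \eqref{eq:far}. The special boxes whose reservoir is never revealed lie in $\{s>1.03\kappa\}$, so their points are not exceedances when $\Delta_0\le0.01$. Finally, $\lambda_n\to\lambda$ pointwise, and both $\Pi$ and $\lambda$ have Lebesgue margins. By Fatou's lemma, the mean number of top points outside a large fixed cube is therefore small for all large $n$. So the ranks of the top points are tight. As $\Pr[\text{some }z_j<1/m']\le d/m'$, we obtain \eqref{eq:all}.

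\subsection{The intensity of the next angle}
A \emph{component} consists either of the regular points of one box in item 2, or of the reservoir points of one box in item 3. Fix a component, with box $Q_\sigma$. Let $f$ be its intensity on that box, which is $\lambda_n-r$ or $r$, and let $f^\circ$ be $\lambda-r$ or $r$ accordingly. Here $r$ stands for its constant value on $Q_\sigma$, so that $f^\circ$ is defined everywhere. Let $\theta(\tau,\omega)$ be the density of the time, given $\omega(z)=\omega$. Write $a=a_{\min\sigma}$ and $\Delta=\Delta_{\min\sigma}$.

Fix $\tau$ with $\theta(\tau,\cdot)\not\equiv0$, and call a reservoir point \emph{hidden} if $T\ge\tau$. The \emph{pool} $P_j$ is the set of $j$th coordinates of the hidden points in box $[\sigma_j,j]$. It is a Poisson process on $I_{\sigma_j}$ with constant rate $\rho_j$. By the order of revelation, $\rho_j=\rho$, except that $\rho_j=\rho\Theta(\tau)$ if the component is itself the reservoir in $[\sigma_j,j]$. Let $x_j(z)$ be the point of $\cM_j$ with rank $\lceil z_j\rceil$, and put
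\[
 \chi_j(z_j)=\rho_j^{-1}\,\1\{x_j(z)\text{ exists and belongs to }P_j\}.
\]

\begin{lemma}[Exchange identity]\label{lem:exchange}
There are random variables $L=L_\tau\ge0$ with $\|L-1\|_4\lesssim a^{-1/2}$ such that
\[
 Z(\tau,z)=L\,\1\{\Delta\le\tfrac13\}\,\theta(\tau,\omega(z))\,f(x(z))\prod_j\chi_j(z_j)
\]
has the following property. For all bounded measurable $\varphi\ge0$, summing over the recorded points of the component,
\begin{equation}\label{eq:exchange}
 0\le\E\sum\varphi(T,z,\eta_T)-\E\int_0^2\!\!\int_{s(z)<\kappa}\varphi(\tau,z,\eta_\tau)Z(\tau,z)\dd z\dd\tau\lesssim\frac{\|\varphi\|_\infty}{a^2}\int_{Q_\sigma}f .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal R$ consist of all points that are not hidden at time $\tau$, with their marks. The key fact is that $\eta_\tau$ is a function of $\mathcal R$ and $\cM$ alone. Given $\mathcal R$, put
\[
 \Phi(x,\cM)=f(x)\int_{\text{cell of }x}\theta(\tau,\omega(z))\,\varphi\bigl(\tau,z,\eta_\tau(\mathcal R,\cM)\bigr)\1\{s(z)<\kappa\}\dd z .
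\]
Mecke's formula states that $\E\sum_{x\in\Pi}F(x,\Pi)=\int\E\,F(x,\Pi+\delta_x)\,\mu(\mathrm{d}x)$ for a Poisson process with mean measure $\mu$ \citep[Theorem~4.1]{LP}. Applied to the marked process, it shows that the first expectation in \eqref{eq:exchange} equals $\int\int_{Q_\sigma}\E\,\Phi(x,\cM+x)\dd x\dd\tau$. Here $\cM+x$ is obtained by adding $x_j$ to $\cM_j$ for each $j$.

Let $Y$ be the vector of the numbers of hidden points in the special boxes. Its entries are independent Poisson variables, independent of $\mathcal R$. Given $Y$ and $\mathcal R$, all hidden coordinates are independent and uniform on their levels $I_\ell$. With $e_{\sigma'}$ the unit vector of box $\sigma'$, define
\[
 b=e_{[\ell_1]}+\sum_{j=1}^d\ \sum_{\ell\in\{\sigma_j,\sigma_j^+,\sigma_j^{++},\ldots\},\ \ell<\ell_1}\bigl(e_{[\ell,j]}-e_{[\ell^+]}\bigr).
\]
Adding $e_{[\ell,j]}-e_{[\ell^+]}$ to $Y$ moves one $j$th coordinate from level $\ell^+$ to level $\ell$ and changes no other level count. The sums telescope. So adding $b$ changes the level counts exactly as adding one point of $Q_\sigma$ does.

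Suppose that $Y+b\ge0$, and let $x$ be uniform on $Q_\sigma$. By exchangeability within each level, $(x,\cM+x)$ has the same conditional law as $(x',\cM')$, where $\cM'$ is generated from the counts $Y+b$ and $x'_j$ is drawn uniformly from its $j$th pool.

Now change variables from $Y+b$ to $Y$. For a box with mean count $\mu$, this produces the factor $Y_{\sigma'}/\mu$ if $b_{\sigma'}=1$, and the factor $\mu^l/\{(Y_{\sigma'}+1)\cdots(Y_{\sigma'}+l)\}$ if $b_{\sigma'}=-l$ with $1\le l\le d$. No other nonzero entries occur. The box $[\sigma_j,j]$ gives $|P_j|/(\rho_ja_{\sigma_j})$. Let $L$ be the product of the remaining factors. Since $Q_\sigma$ has volume $\prod_ja_{\sigma_j}$,
\begin{equation}\label{eq:identity}
 \int_{Q_\sigma}\E\bigl[\Phi(x,\cM+x)\,\1\{Y+b\ge0\}\bigr]\dd x=\E\Bigl[\frac{L}{\rho_1\cdots\rho_d}\sum_{x\in P_1\times\cdots\times P_d}\Phi(x,\cM)\Bigr].
\end{equation}

The reservoir in every box contributing to $L$ is entirely hidden at time $\tau$. For $\tau\le1$ this is clear. A regular component active after time $1$ has $\min\sigma\ge0$ and uses only boxes that are never revealed. A reservoir component uses only boxes revealed later than itself, or never. So these boxes have means $\mu=\rho a_\ell$ with $\ell\ge\min\sigma$, and there are at most $d+1$ for each $\ell$. Each factor is within $O(\mu^{-1/2})$ of $1$ in $L^4$: use the Poisson moments on $\{Y_{\sigma'}\ge\mu/2\}$ and the exponential tail bound on the complement. By independence,
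\[
 \|L-1\|_4\le\prod_{\ell\ge\min\sigma}\{1+O(a_\ell^{-1/2})\}^{d+1}-1\lesssim a^{-1/2}.
\]
The same tail bound gives $\Pr[Y+b\not\ge0]\lesssim a^{-2}$.

Identity \eqref{eq:identity} holds equally with $\Phi(x,\cM)\1\{\Delta(\cM)\le1/3\}$ in place of $\Phi$. Its right side, integrated over $\tau$, is then the second expectation in \eqref{eq:exchange}. On the left we have discarded the event that $Y+b\not\ge0$ or $\Delta(\cM+x)>1/3$. The latter implies $\Delta>1/6$, so the discarded event has probability $\lesssim a^{-2}$ by \eqref{eq:Delta}. Finally, $\int\sup_\omega\theta(\tau,\omega)\dd\tau\le2$.
\end{proof}

\begin{lemma}\label{lem:error}
Let $\vartheta=(1+|\min\sigma|)^2$. The error $e(\tau,\cdot)=\pi Z(\tau,\cdot)-\theta(\tau,\cdot)\,\pi(f^\circ\1_{Q_\sigma})$ vanishes outside $O_\sigma$, and
\begin{equation}\label{eq:error}
 \E\int\frac{e(\tau,\cdot)^2}{g}\lesssim\vartheta^2a\int_{O_\sigma}\frac{(B^*)^2}{g}.
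\end{equation}
If $\sigma$ and $\tau$ are fixed and $H(S_n)\to0$, then $\E\int_{S_n}e(\tau,\cdot)^2/g=o(\kappa)$.
\end{lemma}

\begin{proof}
\emph{Step 1: normalization.} The function $Z$ vanishes outside $Q_\sigma^+$. We restrict each $\chi_j$ to the corresponding side and view it as a function of $y_j$. Given $\cM_j$, the points of $\cM_j\cap I_{\sigma_j}$ belong to $P_j$ independently with probability $\rho_j$. So the conditional mean of $\chi_j$ is the indicator of $\hat I_j=(\Gamma_j(a_{\sigma_j}),\Gamma_j(2a_{\sigma_j})]$.

Divide $e$ by $\vartheta$. In the case $\rho_j=\rho\Theta(\tau)$, absorb $\theta/\vartheta\lesssim\Theta^{3/4}$ into $\chi_j$, whose fourth moment becomes $\lesssim\Theta^3\rho_j^{-3}\lesssim1$. In the other cases, $\theta/\vartheta$ is a bounded function of the angle, and we omit it. Now all the $\chi_j$ have bounded fourth moments, and all but at most one are bounded. Thus $\|\int_\omega\prod_j\chi_j\|_4\lesssim1$. Write $\chi_j=\bar\chi_j+G_j$, where $\bar\chi_j=\E[\chi_j\mid\cM_j]$ is a bounded multiple of $\1_{\hat I_j}$. The sides of the cells have logarithmic length at most $2/a$ within $Q_\sigma^+$, so $G_j$ is an $(a,O(1))$-noise.

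\emph{Step 2: replacements.} On the support of $Z$, both $z$ and $x(z)$ lie in $Q_\sigma^+$, and their coordinates have ratios $1+O(\Delta)$. Moreover, $A(a_M/n)\lesssim\kappa^{-1/2}\lesssim a^{-1/2}$. By \eqref{eq:lambda} and Conditions~\ref{c1} and~\ref{c2},
\[
 |f(x(z))-f^\circ(z)|\,z_1\cdots z_d\lesssim aB^*(\omega(z))\,(\Delta+a^{-1/2}).
\]
Also, $|f^\circ(z)|z_1\cdots z_d\lesssim a\,g(\omega(z))$ throughout $Q_\sigma^+$. In $Z$, replace $L$ by $1$, then $f(x(z))$ by $f^\circ(z)$, and then $\1\{\Delta\le1/3\}$ by $1$, noting that $\1\{\Delta>1/3\}\le3\Delta$. By H\"older's inequality, \eqref{eq:Delta} and Lemma~\ref{lem:exchange}, each replacement changes $e/\vartheta$ by a term $e'$ with
\begin{equation}\label{eq:pointwise}
 \E\,e'(\omega)^2\lesssim a\,B^*(\omega)^2,\qquad\omega\in O_\sigma .
\end{equation}

\emph{Step 3: expansion.} It remains to expand $\pi\{f^\circ\prod_j(\bar\chi_j+G_j)\}$ into $2^d$ terms. The term without noise differs from the target only in that $\hat I_j$ replaces $I_{\sigma_j}$. Within $Q_\sigma^+$, the symmetric differences have logarithmic length $\lesssim\Delta$, so this error satisfies \eqref{eq:pointwise}.

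In any other term, choose a factor $G_j$ that is present. By homogeneity, $f^\circ(z)z_1\cdots z_d$ is a combination of $z_j/a_{\sigma_j}$ and $(z_j/a_{\sigma_j})^d$. Its coefficients depend on the angle only and are $\lesssim a\,g(\omega)$ in absolute value on $O_\sigma$. Absorb the bounded power into $G_j$, which remains a noise. We are left with expressions bounded by a multiple of $a\,g(\omega)|J(\omega)|$, where $J$ is the integral $\int_\omega$ of a product of factors $G_j$ and $\bar\chi_j$.

If there is exactly one noise, then $J(\omega)$ is a bounded multiple of its integral over a random interval. Given $\cM_j$, its integrals over the $O(a_{\sigma_j})$ cell sides are independent and centered, with variances $\lesssim a_{\sigma_j}^{-2}$, and its sign is constant on each of them. Doob's inequality gives $\E\,J(\omega)^2\lesssim1/a$, and hence \eqref{eq:pointwise}.

If there are at least two noises, Lemma~\ref{lem:noise} gives $\E\int J^2\lesssim1/a$. Here the unbounded noise, if present, is taken as one of the first two functions. Since $\sup_{O_\sigma}g\le B^*\le(B^*)^2/g$ on $O_\sigma$, we have $\sup_{O_\sigma}g\lesssim\int_{O_\sigma}(B^*)^2/g$. This proves \eqref{eq:error}.

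\emph{Step 4: small sets.} For fixed $\sigma$, the ratio $a/\kappa$ is constant, and the volume of $S_n\cap O_\sigma$ tends to zero. The terms satisfying \eqref{eq:pointwise} therefore contribute $o(\kappa)$. We must show that $\E\int_{S_n}J^2=o(1/a)$ when $J$ contains at least two noises. One of them, say $G_j$, has $\rho_j=\rho$. We absorb the power in Step 3 into another one.

Fix $\gamma\in(0,1/2)$. The function $\lambda$ is continuous and homogeneous with Lebesgue margins, and $\lambda_n/\lambda\to1$ uniformly on $a$ times any compact subset of $(0,\infty)^d$. So we can cut $I_{\sigma_j}$ into a fixed number of equal intervals $I'$ with the following property for large $n$. On the slab $\{x_j\in I'\}$, the intensity of $\Pi$ dominates a function that does not depend on $x_j$ and has integral $p'|I'|$, with $1-\gamma\le p'\le1$. Taking its maximum with the reservoir intensity, we may assume that it dominates the latter. Split off the corresponding Poisson process, which contains the reservoir points of the slab, and call its points \emph{free}. Let $\iota(z_j)$ indicate that $x_j(z)$ comes from a free point.

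Let $\mathcal G$ contain all information except the way in which, within each slab, the $j$th coordinates of the free points are assigned to these points. The factors of $J$ other than $G_j$ are $\mathcal G$-measurable. Given $\mathcal G$, the set $P_j\cap I'$ is a simple random sample, of size $Y'$ say, from the $Y''$ free coordinates in $I'$. On the ranks belonging to $I'$, write
\[
 G_j=\bigl(\chi_j-\E[\chi_j\mid\mathcal G]\bigr)+\iota\Bigl(\frac{Y'}{\rho Y''}-\frac1{p'}\Bigr)+\Bigl(\frac{\iota}{p'}-1\Bigr),
\]
and split $J=J_1+J_2+J_3$ accordingly.

The variance of a sum over a simple random sample is at most the sum of squares over the population. With the Cauchy--Schwarz inequality on each cell side, this gives $\sup_\omega\E\,J_1(\omega)^2=O(1/a)$. The counts $Y'\le Y''$ are Poisson with means $\rho|I'|$ and $p'|I'|$. So the second bracket is $O(a^{-1/2})$ in $L^4$, and $\sup_\omega\E\,J_2(\omega)^2=O(1/a)$ for fixed $\gamma$. Thus $J_1$ and $J_2$ contribute $o(1/a)$ on $S_n$. Given $\cM_j$, the points in $I'$ are free independently with probability $p'$. So the third bracket is an $(a,O(\gamma))$-noise, and Lemma~\ref{lem:noise} gives $\E\int J_3^2\lesssim\sqrt\gamma/a$. Let $\gamma\downarrow0$.
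\end{proof}

\subsection{The main results}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the top points, put
\[
 Z_0(\tau,z)=\frac{2}{1-\tau}\,\1\bigl\{z\in[1/m',m']^d\text{ lies in the cell of a top point with }T\ge\tau\bigr\}
\]
for $\tau<1$, and $Z_0=0$ afterwards. When a point has $T\ge\tau$, the configuration $\eta_\tau$ depends neither on $T$ nor on its mark $V$. So the two expectations in \eqref{eq:exchange} are equal for the top points and $Z_0$. Let $q_0=\1\{\tau\le1\}\,\pi(\lambda\1_{\Omega})$, where $\Omega$ is the complement of $\bigcup_{\sigma\in\Sigma}Q_\sigma$. Summing over all components, define
\[
 p=\pi Z_0+\sum\pi Z,\qquad q=q_0+\sum\theta\,\pi(f^\circ\1_{Q_\sigma}).
\]
The components with $\min\sigma=\ell$ have total mass at most $d\,a_\ell$. By Lemma~\ref{lem:exchange}, condition \eqref{eq:intensity} holds with $\varepsilon\lesssim\sum_{\ell\ge\ell_0}a_\ell^{-1}\lesssim1/m$. The boxes whose reservoir is never revealed do not meet $\{s<\kappa\}$, so $\int_0^2q\dd\tau=\pi\lambda=d\kappa g$.

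Next we bound $q$ from below. For $\tau<1$, we have $q\ge d\kappa g/4$, because $r\le\lambda/2$ and $\theta\ge1/2$ for regular components. For $\tau>1$, both $p$ and $q$ vanish outside $D$, because the coordinates in $Q_\sigma^+$ have ratios at most $8$ for every reservoir component. On $D$ we have $1/(8d)\le w_j\le8/9$. A point with angle in $D$ and $0.95\kappa<s<\kappa$ therefore has all its coordinates in $(a_0,a_M]$. The regular components with $\min\sigma\ge0$ thus give $q\ge d\kappa g/80$ on $(1,2)\times D$. Hence, for almost every $\tau$,
\[
 (p-q)^2/q\lesssim(p-q)^2/(\kappa g).
\]

Some top point has $T\ge\tau$ with probability at most $2dm(1-\tau)^2$. So $\E\int(\pi Z_0)^2/g$ is bounded by a constant depending on $m$. Further, $q_0\le2dm\,g+d\kappa g\,\1\{\min w\le\kappa/(n\varepsilon_n)\}$, so $\int q_0^2/g=o(\kappa)$ by \eqref{eq:far}. Use bounded overlap within each level and Minkowski's inequality across levels. For any Borel set $S$, this gives
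\begin{equation}\label{eq:sum}
 \E\int_0^2\!\!\int_S\frac{(p-q)^2}{q}\lesssim o(1)+\int_0^2\Bigl\{\sum_{\ell<M}\Bigl(\sum_{\min\sigma=\ell}\frac1\kappa\,\E\int_S\frac{e(\tau,\cdot)^2}{g}\Bigr)^{1/2}\Bigr\}^2\dd\tau ,
\end{equation}
the inner sum being over components. By \eqref{eq:error}, the expression in braces is
\[
 \lesssim\sum_{\ell<M}(1+|\ell|)^2\,2^{\ell/2}\Bigl(\int(B^*)^2/g\Bigr)^{1/2}<\infty .
\]
So the left side of \eqref{eq:sum} is eventually at most a constant $C$ that does not depend on $m$.

By Lemma~\ref{lem:entropy} and \eqref{eq:all}, the smallest $\epsilon_n\ge0$ for which \eqref{eq:main} holds satisfies $\limsup_n\epsilon_n\lesssim1/m$. As $m$ is arbitrary, $\epsilon_n\to0$. For \eqref{eq:modulus}, take $\psi=\1_{\mathcal E}\log(1/\Pr[\zeta_n\in\mathcal E])$, or arbitrarily large multiples of $\1_{\mathcal E}$ if that probability is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
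Take $S=S_n$ in \eqref{eq:sum}. By Lemma~\ref{lem:error}, each summand tends to zero, and \eqref{eq:error} bounds it uniformly in $n$ and $\tau$. By dominated convergence, the left side of \eqref{eq:sum} tends to zero for fixed $m$. Let $\mathcal E$ depend only on the points in $S_n$, and apply Lemma~\ref{lem:entropy} to $\psi=\gamma\1_{\mathcal E}$ with $\gamma>0$. Hoeffding's lemma gives $\log\E\,e^{\psi(\zeta_n)}\le\gamma\Pr[\zeta_n\in\mathcal E]+\gamma^2/8$. Hence
\[
 \limsup_n\,\sup_{\mathcal E}\bigl\{\Pr[\xi_n\in\mathcal E]-\Pr[\zeta_n\in\mathcal E]\bigr\}\lesssim\gamma+1/m .
\]
Let $\gamma\downarrow0$ and $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
For $x>0$, let $\psi(\mu)$ be the fraction of the orderings of a configuration $\mu$ of $l$ points for which $|T_l|>x$. By exchangeability, $\Pr[|T_k((\hat W_i)_{i\in K})|>x]=\E\,\psi(\xi_n)$. If $\E\,\psi(\zeta_n)\le\gamma^2<1$, then Markov's inequality and \eqref{eq:modulus} give
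\[
 \E\,\psi(\xi_n)\le\gamma+(C+\log2)/\log(1/\gamma)+\epsilon_n .
\]
The size of $\zeta_n$ tends to infinity in probability, so both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordinary}]
Since $\partial s/\partial u_j=w_j^2$, we have $s(N_i)-1\le s(N_i-V_i)\le s(N_i)$. So $K^\circ\subset K$, and the points of $K\setminus K^\circ$ satisfy $\kappa-1\le s(z)<\kappa$. By Steps 1 and 2 of the proof of Lemma~\ref{lem:error},
\[
 \sum\E\,Z(\tau,z)\,z_1\cdots z_d\lesssim\sum_{\ell<M}(1+|\ell|)^2a_\ell\,B^*(\omega(z))\lesssim\kappa B^*(\omega(z)).
\]
The shell $\{\kappa-1\le s<\kappa\}$ has logarithmic thickness $\lesssim1/\kappa$, and $\int B^*<\infty$. By \eqref{eq:exchange} with $\varphi=\1\{s(z)\ge\kappa-1\}$, the mean number of recorded points in the shell is $\lesssim1$. Together with \eqref{eq:all}, this gives $|K\setminus K^\circ|=O_P(1)$.

For $i\in K^\circ$, the smallest rank $l=\min_jN_{ij}$ is at most $d\kappa$, and each value of $l$ occurs at most $d$ times. The displacement of $\omega$ is $\lesssim1/l$ if $l\ge2$, and it is $O_P(1)$ if $l=1$. Sum over $l$.
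\end{proof}

\section{Beta-Kernel Smoothing with Unknown Margins}\label{app:beta}
\begin{proof}[Proof of Corollary~\ref{cor:beta}]
Constants may now depend on $I$, which we take to contain the point $w$ of the first limit. Stirling's bounds and Pinsker's inequality give, for $w\in I$ and $v\in(0,1)$,
\begin{equation}\label{eq:kernel}
 \beta_v(w)\lesssim\sqrt\nu\,e^{-2\nu(v-w)^2}.
\end{equation}
The digamma function at $x$ is within $1/x$ of $\log x$, so $v(1-v)|\partial_v\log\beta_v(w)|\lesssim1+\nu|v-w|$. Hence $\beta_v(w)$ is Lipschitz in $\log\{v/(1-v)\}$ with constant $\lesssim\nu$. By Stirling's formula, $\nu^{-1/2}\beta_{w+x/\sqrt\nu}(w)$ tends to the $N(0,w(1-w))$ density at $x$. Let $W$ have law $H$. As $h$ is continuous, \eqref{eq:kernel} shows that $h_\nu$ and $\nu^{-1/2}\E\,\beta_W^2$ are bounded on $I$, and that the latter tends to $\varsigma^2$.

\emph{Reduction.} Theorems~\ref{thm:main} and~\ref{thm:ordinary} give $|K^\circ|=2\kappa+O_P(\sqrt\kappa)$, $\bar w=1/2+O_P(\kappa^{-1/2})$ and $S^2=\operatorname{var}W+o_P(1)$. So $\max_i|2\kappa\hat p_i-1|=O_P(\kappa^{-1/2})$, which proves the claim on the weights. Put $\hat h=(2\kappa)^{-1}\int\beta_v\dd\xi_n(v)$. By Theorem~\ref{thm:ordinary} and the Lipschitz bound, uniformly on $I$,
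\[
 \tilde h=\{1+O_P(\kappa^{-1/2})\}\,\hat h+O_P(\nu\log\kappa/\kappa).
\]
Both error rates are $o(\nu^{1/4}\kappa^{-1/2})$, so it suffices to prove the two limits for $\hat h$. Let $\hat h'$ be the same statistic computed from $\zeta_n$.

\emph{Integrated error.} In $L^2(I)$, the covariance operator $\mathcal C$ of $\hat h'$ has trace $\{1+o(1)\}\sqrt\nu\int_I\varsigma^2/(2\kappa)$. Its norm is $\lesssim1/\kappa$, because $\E(\int_I\beta_Wf)^2\le\int_Ih_\nu f^2$. The Poisson moment formulas give
\begin{align*}
 \operatorname{var}\int_I(\hat h'-h_\nu)^2&=2\operatorname{tr}(\mathcal C^2)+(2\kappa)^{-3}\,\E\Bigl(\int_I\beta_W^2\Bigr)^2\lesssim\frac{\sqrt\nu}{\kappa^2}+\frac{\nu}{\kappa^3},\\
 \operatorname{var}\int_I(\hat h'-h_\nu)(h_\nu-h)&\lesssim\frac1\kappa\int_I(h_\nu-h)^2 .
\end{align*}
So the ratio of $\int_I(\hat h'-h)^2$ to its mean, $\int_I(h_\nu-h)^2+\operatorname{tr}\mathcal C$, tends to one in probability. Theorem~\ref{thm:main} transfers this to $\hat h$.

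\emph{Limit distribution.} Let $S_n=[w-\nu^{-1/4},w+\nu^{-1/4}]$. Split $\sqrt{2\kappa}\,\nu^{-1/4}\{\hat h'(w)-h_\nu(w)\}$ into the centered contributions of $S_n$ and of its complement. By \eqref{eq:kernel}, the variance of the second tends to zero. The first is a centered Poisson integral whose variance tends to $\varsigma^2(w)$ and whose jumps are $\lesssim\nu^{1/4}\kappa^{-1/2}\to0$. It is therefore asymptotically normal. Theorem~\ref{thm:local} transfers the limit of the first contribution to $\xi_n$, and Theorem~\ref{thm:main} transfers that of the second.
\end{proof}

\end{document}
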